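# How hard is it to learn a photon polarization? An elementary analysis of the regret

Claude

*Autonomous unpublished manuscript*

**Abstract:** Regret measures how well a hidden source can be learned from its outputs. Jacquet studied it for the simplest instance of quantum tomography, an unknown polarization measured on $T$ photons. He split the regret into two terms and estimated them as $O(\sqrt T)$ and $\frac12\log T+O(1)$ by Fourier inversion and saddle point approximations.

We prove both estimates by short elementary inequalities, with no condition on the measurement angles. The first takes a few lines and comes out stronger, as $O(\log T)$. We also show that the regret equals $\frac12\log T$ up to an absolute additive constant, so the order $\sqrt T$ is not a lower bound.

**Keywords:** Learning Regret; Shtarkov Sum; Photon Polarization; Quantum Tomography

## 1. Introduction: regret and maximum likelihood

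A machine that learns by maximum likelihood selects the model which best explains its training data. The usual way to analyze it is to locate the selected model and expand the likelihood around it. For quantum measurements this is delicate, because the likelihood has zeros and may have many local maxima. But the regret depends only on the height of the maximum, and the height can be bounded without knowing where it is reached.

Jacquet [1] proves two theorems on the learning of a polarization. His Theorem 1 bounds the mean log-likelihood ratio between the source and the learned model by $O(\sqrt T)$. His Theorem 2 evaluates the logarithm of the Shtarkov sum [2] as $\frac12\log T+O(1)$, the order familiar from regular parametric models [3,4]. Both proofs locate the maximum through an oscillatory integral and assume that the saddle point method applies.

We know of no other proof of this pair of theorems, but two general methods give upper bounds on the Shtarkov sum that suffice for the first. One is to construct an online learner of quantum states with logarithmic regret [5,6]. The other is to integrate the square root of the Fisher information, as Górecki, Lu, Macchiavello and Maccone do [7]. The latter is the closest to our work, and here it bounds the sum by $1+\pi\sqrt T$. Neither method gives the lower bound contained in the second theorem.

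Our first contribution is a direct proof of both theorems. For the first, we use only the fact that the likelihood is a nonnegative trigonometric polynomial. No derivative, Fisher information, auxiliary learner or asymptotic expansion is needed. The same computation at a complex angle bounds the Shtarkov sum by $1+\sqrt{2\pi T}$, and the Cauchy–Schwarz inequality gives a lower bound of the same order.

Our second contribution is the true order of the regret. The abstract and conclusion of [1] interpret the $O(\sqrt T)$ estimate as saying that the regret per measurement decays no faster than $1/\sqrt T$. This does not follow from the two theorems, and we show that it is false.

The tools are classical. Comparing the maximum of a nonnegative trigonometric polynomial with its mean goes back to Fejér [8], and an imaginary shift is the standard way to bound Fourier coefficients. The passage from a Shtarkov sum to a likelihood ratio by Jensen's inequality appears, for instance, in [9]. Lower bounds through Hellinger affinities are in the spirit of Haussler and Opper [10], and Section 4 adapts a method of Ibragimov and Has'minskii [11]. None of our proofs relies on a result from these works.

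## 2. The two terms of the regret

We keep the definitions of [1], with natural logarithms. Fix $T\ge1$ and a feature sequence $x^T=(x_1,\dots,x_T)$. We write $y=(y_1,\dots,y_T)\in\{0,1\}^T$ for the label sequence and omit the conditioning on $x^T$.

The labels follow a source distribution $P_S$, which belongs to a learning class $(P_\theta)$. The likelihood of the learned model and the Shtarkov sum are
$$M(y)=P_{L(y)}(y)=\max_\theta P_\theta(y),\qquad S(x^T)=\sum_y M(y).$$
The regret is the Kullback–Leibler divergence between $P_S$ and the probability distribution $P_L^*=M/S(x^T)$. It splits as
$$R(x^T)=D(P_S\|P_L)+\log S(x^T),\qquad D(P_S\|P_L)=\sum_y P_S(y)\log\frac{P_S(y)}{M(y)}. \tag{1}$$
Terms with $P_S(y)=0$ are omitted from averages under $P_S$. The two theorems of [1] are, in order,
$$D(P_S\|P_L)=O(\sqrt T),\qquad \log S(x^T)=\tfrac12\log T+O(1).$$

## 3. Learning the polarization of photons

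Each of the $T$ photons has the same unknown polarization angle $\theta_Q$, and photon $t$ is measured at angle $x_t$. The learning class is
$$P_\theta(y)=\prod_{t:\,y_t=0}\cos^2(\theta-x_t)\prod_{t:\,y_t=1}\sin^2(\theta-x_t), \tag{2}$$
and the source is $P_S=P_{\theta_Q}$. All our statements hold for every $T\ge1$ and all real $\theta_Q,x_1,\dots,x_T$.

Each factor in (2) equals $\frac12(1\pm\cos(2\theta-2x_t))$. Hence the likelihood is a trigonometric polynomial:
$$P_\theta(y)=\sum_{k=-T}^{T}c_k(y)e^{2ik\theta},\qquad c_k(y)=\frac1\pi\int_0^\pi P_\theta(y)e^{-2ik\theta}\,d\theta. \tag{3}$$
The triangle inequality gives $M(y)\le\sum_k|c_k(y)|$, so
$$S(x^T)\le\sum_{k=-T}^{T}\sum_y|c_k(y)|. \tag{4}$$

This is all the preparation that Theorem 1 needs. The next two lemmas give the two sides of Theorem 2.

**Lemma 1.** *For $|k|\le T$,*
$$\sum_y|c_k(y)|\le e^{-k^2/(2T)}.$$

**Proof.** The expansion (3) of the product (2) remains valid for complex $\theta$. For real $\eta$, the coefficient of $e^{2ik\theta}$ in $P_{\theta-i\eta}(y)$ is therefore $e^{2k\eta}c_k(y)$. Since $|\cos z|^2+|\sin z|^2=\cosh(2\operatorname{Im}z)$, summing over each label separately gives
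$$e^{2k\eta}\sum_y|c_k(y)|\le\frac1\pi\int_0^\pi\sum_y|P_{\theta-i\eta}(y)|\,d\theta=\cosh(2\eta)^T\le e^{2T\eta^2}.$$
Take $\eta=k/(2T)$. □

Let $B(\theta,\phi)=\sum_y\sqrt{P_\theta(y)P_\phi(y)}$ be the Hellinger affinity between two distributions of the class.

**Lemma 2.** *For every real $\phi$ and every $s>0$,*
$$\int_0^\pi B(\theta,\phi)^s\,d\theta\le\sqrt{\frac{8\pi}{sT}}.$$

**Proof.** Summing over each label separately gives $B(\theta,\phi)=\prod_t b_t$, where
$$\begin{aligned}
b_t&=|\cos(\theta-x_t)\cos(\phi-x_t)|+|\sin(\theta-x_t)\sin(\phi-x_t)|\\
&=\max\{|\cos(\theta-\phi)|,\ |\cos(\theta+\phi-2x_t)|\}.
\end{aligned}$$
The second line uses $|p|+|q|=\max\{|p+q|,|p-q|\}$. Bound the maximum of two powers by their sum, and use $\cos u\le e^{-u^2/2}$ for $|u|\le\pi/2$. By periodicity,
$$\int_0^\pi b_t^{sT}\,d\theta\le2\int_{-\pi/2}^{\pi/2}(\cos u)^{sT}\,du\le2\int_{\mathbb R}e^{-sTu^2/2}\,du=\sqrt{\frac{8\pi}{sT}}.$$
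The lemma follows, since $B^s\le\frac1T\sum_t b_t^{sT}$ by the arithmetic–geometric mean inequality. □

**Theorem 1.** *We have*
$$-\log(2T+1)\le D(P_S\|P_L)\le0.$$
*In particular $D(P_S\|P_L)=O(\sqrt T)$, uniformly in $x^T$ and $\theta_Q$.*

**Proof.** The integral in (3) gives
$$\sum_y|c_k(y)|\le\frac1\pi\int_0^\pi\sum_yP_\theta(y)\,d\theta=1,$$
so $S(x^T)\le2T+1$ by (4). From $M\ge P_S$ and Jensen's inequality,
$$0\le\sum_yP_S(y)\log\frac{M(y)}{P_S(y)}\le\log\sum_yM(y)\le\log(2T+1).\qquad\square$$

**Remark:** the learned angle is defined in [1] as a global maximizer, although the computation there concentrates on the maximum near $\theta_Q$. Theorem 1 covers both choices. Its proof applies to any rule whose likelihood lies between $P_S(y)$ and $M(y)$, such as maximization over an interval containing $\theta_Q$.

**Theorem 2.** *We have*
$$\sqrt{\pi T/8}\le S(x^T)\le1+\sqrt{2\pi T}.$$
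*In particular $\log S(x^T)=\frac12\log T+O(1)$, uniformly in $x^T$.*

**Proof.** By (4) and Lemma 1,
$$S(x^T)\le\sum_{k=-T}^Te^{-k^2/(2T)}\le1+\int_{\mathbb R}e^{-u^2/(2T)}\,du=1+\sqrt{2\pi T}.$$
For the lower bound, use $P_\theta\le\sqrt{M}\sqrt{P_\theta}$ and then the Cauchy–Schwarz inequality in $y$:
$$\pi=\sum_y\int_0^\pi P_\theta(y)\,d\theta\le\sum_y\sqrt{M(y)}\int_0^\pi\sqrt{P_\theta(y)}\,d\theta\le\left(S(x^T)\int_0^\pi\!\!\int_0^\pi B(\theta,\phi)\,d\theta\,d\phi\right)^{1/2}.$$
By Lemma 2 with $s=1$, the double integral is at most $\pi\sqrt{8\pi/T}$. Hence $S(x^T)\ge\sqrt{\pi T/8}$. □

## 4. The exact order of the regret

Both theorems of [1] are now proved. Together with (1) they give $R(x^T)\le\log(1+\sqrt{2\pi T})$, which already excludes a regret of order $\sqrt T$. To obtain a matching lower bound, we show that the first term of (1) is bounded. A bound of this kind is proved in [9] for univariate canonical generalized linear models, whose log-likelihoods, unlike ours, are concave.

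We use the signed amplitude
$$a_\theta(y)=\prod_{t:\,y_t=0}\cos(\theta-x_t)\prod_{t:\,y_t=1}\sin(\theta-x_t),$$
whose square is $P_\theta(y)$. Summing over each label gives $\sum_ya_\theta(y)a_\phi(y)=\cos(\theta-\phi)^T$. Applying $\partial_\theta\partial_\phi$ and setting $\phi=\theta$, we get
$$\sum_y\big(\partial_\theta a_\theta(y)\big)^2=T. \tag{5}$$

**Theorem 3.** *We have $-\frac52\le D(P_S\|P_L)\le0$, and*
$$\tfrac12\log T-3\le R(x^T)\le\tfrac12\log T+\tfrac32.$$

**Proof.** For fixed $y$, the function $f(\theta)=P_\theta(y)^{3/4}=|a_\theta(y)|^{3/2}$ is continuously differentiable and has period $\pi$. During one period it goes from $f(\theta_Q)$ to its maximum and back, so $\max f\le f(\theta_Q)+\frac12\int_0^\pi|f'|$. That is,
$$M(y)^{3/4}\le P_S(y)^{3/4}+\frac34\int_0^\pi P_\theta(y)^{1/4}\,|\partial_\theta a_\theta(y)|\,d\theta.$$
Multiply by $P_S(y)^{1/4}$ and sum over $y$. The Cauchy–Schwarz inequality, identity (5) and Lemma 2 with $s=\frac12$ give
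$$\sum_yP_S(y)^{1/4}M(y)^{3/4}\le1+\frac34\sqrt T\int_0^\pi B(\theta,\theta_Q)^{1/2}\,d\theta\le1+3\sqrt\pi.$$
By Jensen's inequality,
$$0\le-D(P_S\|P_L)=\frac43\sum_yP_S(y)\log\left[\left(\frac{M(y)}{P_S(y)}\right)^{3/4}\right]\le\frac43\log(1+3\sqrt\pi)<\frac52.$$
The bounds on $R(x^T)$ follow from (1) and Theorem 2, because $\frac12\log(\pi/8)>-\frac12$ and $\log(1+\sqrt{2\pi})<\frac32$. □

**Remark:** a lower bound of order $1/\sqrt T$ does hold for the error on the angle, by Le Cam's two-point argument [12]. From (5) and Cauchy–Schwarz, $\sum_y|\partial_\theta P_\theta(y)|\le2\sqrt T$. With $\delta=1/(2\sqrt T)$, this gives $\sum_y\min\{P_\theta(y),P_{\theta+\delta}(y)\}\ge\frac12$. The distances modulo $\pi$ from any estimate to $\theta$ and to $\theta+\delta$ add up to at least $\delta$. Every estimator therefore has mean error at least $\delta/4=1/(8\sqrt T)$ under one of these two sources.

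## 5. Conclusion

We have proved the two estimates of [1] without locating the maximum of the likelihood, with explicit constants and for every sequence of measurement angles. The cumulative regret is $\frac12\log T+O(1)$, so the regret per photon is of order $(\log T)/T$, as in a regular model with one parameter. Our results do not concern the cost of finding the maximum, and they are compatible with the trapping of gradient descents observed in [1].

## References

1. Jacquet, Philippe. "Is Quantum Tomography a difficult problem for Machine Learning?" MaxEnt'22, Paris, July 2022; version of December 8, 2022.
2. Shtarkov, Yuri M. "Universal sequential coding of single messages." Problems of Information Transmission 23.3 (1987): 3–17.
3. Rissanen, Jorma. "Fisher information and stochastic complexity." IEEE Transactions on Information Theory 42.1 (1996): 40–47.
4. Jacquet, Philippe, Gil Shamir, and Wojciech Szpankowski. "Precise Minimax Regret for Logistic Regression with Categorical Feature Values." Algorithmic Learning Theory, PMLR 132 (2021): 755–771.
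5. Zimmert, Julian, Naman Agarwal, and Satyen Kale. "Pushing the Efficiency-Regret Pareto Frontier for Online Learning of Portfolios and Quantum States." Conference on Learning Theory, PMLR, 2022.
6. Li, Yen-Huan, and Wei-Fu Tseng. "Regret Lower Bound for Online Learning of Quantum States with Logarithmic Loss, with Applications to Quantum State Tomography and Confidence Sequences for Matrix Means." arXiv:2610.21273 (2026).
7. Górecki, Wojciech, Xi Lu, Chiara Macchiavello, and Lorenzo Maccone. "Mutual Information Bounded by Fisher Information." arXiv:2403.10248 (2024).
8. Fejér, Leopold. "Über trigonometrische Polynome." Journal für die reine und angewandte Mathematik 146 (1916): 53–82.
9. Chardon, Hugo, Reese Pathak, and Nikita Zhivotovskiy. "Beyond Modern Asymptotics for Log-Likelihood Ratios in Logistic Regression." arXiv:2608.02507 (2026).
10. Haussler, David, and Manfred Opper. "Mutual information, metric entropy and cumulative relative entropy risk." The Annals of Statistics 25.6 (1997): 2451–2492.
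11. Ibragimov, Ildar A., and Rafail Z. Has'minskii. *Statistical Estimation: Asymptotic Theory.* Springer, 1981.
12. Le Cam, Lucien. "Convergence of estimates under dimensionality restrictions." The Annals of Statistics 1.1 (1973): 38–53.
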